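\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\exy}{\mathrm{Err}_{XY}}
\newcommand{\errhat}{\widehat{\mathrm{Err}}}
\newcommand{\cv}{\mathrm{CV}}
\newcommand{\gcv}{\mathrm{GCV}}
\newcommand{\rss}{\mathrm{RSS}}
\newcommand{\esp}{\mathsf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{What does cross-validation estimate under regularization?\\
Exact laws for convex penalties with Gaussian data}
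\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For ordinary least squares, cross-validation estimates the average prediction error over training sets better than it estimates the error of the fitted model. We study what happens when a penalty is added, for Gaussian features and noise and squared-error loss. We prove two finite-sample identities, valid in every dimension and for every convex penalty with a unique minimizer. First, the ratio of the fitted model's error to a version of generalized cross-validation (GCV) is a likelihood ratio for the sample size: reweighting by it gives exactly the law of the fit to two fewer observations. Second, the solution of Gordon's auxiliary problem has exactly the law of the fit to a random number of observations. We then take $p=O(n)$ and a bounded signal. If the penalty is strongly convex, or $p/n$ stays below one, the covariance of leave-one-out cross-validation with the fitted model's error equals, to first order, the variance of that error plus the slope of the squared learning curve. For separable penalties and isotropic features, we prove a central limit theorem for the fitted model's error with an explicit variance; it covers the lasso with $p>n$. As a consequence, the least squares conclusion can be reversed. For the optimally tuned lasso with a sparse, strong signal, the limiting correlation between GCV and the fitted model's error can be arbitrarily close to one.
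\end{abstract}

\section{Introduction}

An analyst who cross-validates a regression usually wants to know $\exy$, the prediction error of the model that was actually fit. \citet{bht} showed that for ordinary least squares (OLS) in the Gaussian linear model, cross-validation (CV) is independent of $\exy$ given the features. It is therefore better read as an estimate of $\err$, the average of $\exy$ over training sets. Their argument uses the independence of the OLS coefficients and residuals, which fails once a penalty is added. They observed a weak correlation in a ridge experiment, and asked how regularization changes the picture.

This work answers the question for convex penalties with Gaussian data. The difficulty is that $\exy$ and $\err$ differ only at order $n^{-1/2}$, which is finer than the resolution of the usual asymptotic theory of penalized regression. We get past this with two exact identities, in which the sample size plays the role of a parameter. They show that the zero correlation for OLS is a cancellation between the variability of $\exy$ and the slope of the learning curve. With a penalty, either term can dominate.

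\subsection{A simple illustration}
\label{sec:illustration}

Consider two large problems with independent Gaussian features. In both, the prediction error is four times the noise variance.

In the first, we fit OLS with $p/n=0.75$. Generalized cross-validation is independent of $\exy$, and its mean squared error (MSE) for $\exy$ is $1.75$ times its MSE for $\err$.

In the second, $p/n=14$, about $0.84\%$ of the coefficients are large and the rest are zero, and we fit the lasso with the best fixed penalty. Theorem~\ref{thm:clt} below gives a limiting correlation of $0.65$ between GCV and $\exy$. In the limit law, the MSE for $\exy$ is $0.67$ times the MSE for the best nonrandom target. So here it is the error of the fitted model that GCV estimates better. With other sparse signals the correlation approaches one and the MSE ratio approaches zero (Corollary~\ref{cor:sparse}).

\subsection{Related work}

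Exact results on $\exy$ for least squares with Gaussian features appear in \citet{leeb} and \citet{bht}. For linear smoothers, \citet{hj} studied the negative correlation between the tuning parameter chosen from the data and the one that is best for the sample at hand.

GCV is due to \citet{cw} and \citet{ghw}. We use two of their ideas: an observation with zero residual does not affect the fit, and GCV is a rotation-invariant form of leave-one-out. Consistency of GCV for nonlinear estimators was established by \citet{bem}, \citet{mm} and \citet{bellec23}. Its relation to leave-one-out is studied by \citet{rm} and, for general convex penalties, by \citet{bellec26}. More recently, \citet{pintelas} computed the variance of CV around the risk of the fold models in the proportional regime, with a central limit theorem for ridge, and \citet{pl} gave intervals for the realized error of logistic regression. These results concern the difference between CV and a random target. To compare $\exy$ and $\err$ as targets, one also needs the fluctuations of $\exy$ itself and their covariance with CV.

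The limiting value of $\exy$ is known from approximate message passing \citep{bm} and from the convex Gaussian min-max theorem \citep{gordon,stojnic,toh}. The latter compares the regression with a simpler auxiliary problem through inequalities that lose a factor of two in probability. It thus transfers laws of large numbers, but not distributions. \citet{lxw} proved a central limit theorem for the risk of minimum-norm least squares by random matrix methods, and \citet{louart} applies Stein's method to regularized M-estimators. We know of no earlier limit law for the fluctuations of the lasso risk in the proportional regime.

Our second identity is derived from the Steiner and Crofton formulas for convex cones \citep{sw,mt}. \citet{almt} used them to locate phase transitions in noiseless recovery. The closest precedent for our argument is \citet{gnp}, who obtained a Gaussian law for those transitions by removing a chi-squared component from the Steiner formula. Our passage from cones to regression adds many artificial features, in the spirit of the Poincar\'e limit in \citet{ta}.

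\subsection{Our contribution}

All results assume Gaussian data and squared-error loss. The first two hold in finite samples, for any feature covariance and any convex penalty with a unique minimizer. Theorem~\ref{thm:lr} identifies what GCV estimates, conditionally on the fitted model. Theorem~\ref{thm:law} turns the min-max comparison into an equality of distributions.

The remaining results are asymptotic, with $p=O(n)$ and a bounded signal. For strongly convex penalties, or $p/n$ bounded below one, Theorem~\ref{thm:loo} gives a criterion for which target leave-one-out CV estimates better. For separable penalties and isotropic features, Theorem~\ref{thm:clt} gives the limit law of $\exy$ and makes the criterion explicit. None of these results requires a smooth penalty.

\section{Setting and notation}

The rows of $X\in\R^{n\times p}$ are independent $\cN(0,\Sigma)$ vectors, with $\Sigma$ invertible. The response is $Y=X\theta+\sigma\epsilon$, where $\sigma>0$ and $\epsilon$ is standard normal and independent of $X$. We fit
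\begin{equation}
\hat\theta\in\argmin_{b\in\R^p}\ \tfrac12\|Y-Xb\|^2+g(b),
\label{eq:fit}
\end{equation}
where $g:\R^p\to[0,\infty]$ is closed, proper and convex. We will vary the sample size with $g,\theta,\Sigma,\sigma$ held fixed, and write $\E_k$ for expectation at sample size $k$. The prediction error of a vector $b$ is
\[
\cE(b)=\|h(b)\|^2,\qquad h(b)=\big(\Sigma^{1/2}(b-\theta),\,\sigma\big)\in\R^{p+1}.
\]
The two targets are $\exy=\cE(\hat\theta)$ and $\err_n=\E_n[\exy]$. We call $n\mapsto\err_n$ the learning curve. Note that $Y-Xb=Zh(b)$, where $Z=[-X\Sigma^{-1/2},\ \epsilon]$ has independent standard normal entries.

We say that \emph{condition U} holds at sample size $k\ge1$ if $g$ has a unique minimizer or $p<k$. The first case includes every norm, ridge and the elastic net. The second includes OLS. Under condition U the fit is almost surely unique. This is clear when $p<k$, and otherwise it is part of Theorem~\ref{thm:law}, whose proof uses no other result of this paper. Moreover, the residual $r=Y-X\hat\theta$ is almost surely nonzero, since $r=0$ forces $Y=Xb$ for a minimizer $b$ of $g$.

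For fixed $X$, the optimal value in \eqref{eq:fit} is a convex function of $Y$ with $1$-Lipschitz gradient $r$. Hence the hat matrix $H=\partial(X\hat\theta)/\partial Y$ exists almost surely, and it is symmetric with eigenvalues in $[0,1]$. Let
\[
\rss=\|r\|^2,\qquad
\gcv=\frac{n\,\rss}{(n-\tr H)^2},\qquad
\cv=\frac1n\sum_{i=1}^n\big(y_i-x_i^\top\hat\theta^{(-i)}\big)^2,
\]
where $\hat\theta^{(-i)}$ is the fit without observation $i$. Finally, let
\[
V=\Big(I-\frac{rr^\top}{\rss}\Big)(I-H)\Big(I-\frac{rr^\top}{\rss}\Big).
\]
Then $0\le n-\tr H-\tr V\le1$ and $\tr V^2\le\tr V\le n-1$. We write $\esp_m(V)$ for the $m$th elementary symmetric polynomial in the eigenvalues of $V$.

\section{What does generalized cross-validation estimate?}

Our first result compares the fit at two sample sizes. For $1\le m<n$, define
\begin{equation}
\Lambda_m=c_{n,m}\,\esp_m(V)\Big(\frac{\exy}{\rss}\Big)^{m/2},
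\qquad
c_{n,m}=\frac{2^{m/2}\,\Gamma(n/2)}{\binom{n-1}{m}\,\Gamma((n-m)/2)}.
\label{eq:Lambda}
\end{equation}

\begin{theorem}
\label{thm:lr}
Let $1\le m<n$ and suppose condition U holds at sample size $n-m$. For every measurable $\phi\ge0$,
\[
\E_n\big[\Lambda_m\,\phi(\hat\theta,\rss)\big]=\E_{n-m}\big[\phi(\hat\theta,\rss)\big].
\]
\end{theorem}

The idea is to compute in two ways the density of the event that $m$ residuals vanish. We give this proof here and defer the others to Appendix~\ref{app:proofs}.

\begin{proof}
It suffices to treat $\phi$ continuous with compact support in $\R^p\times(0,\infty)$. Let $S=\{1,\dots,m\}$, let $\psi_\delta$ be the uniform density on the ball of radius $\delta$ in $\R^m$, and set
\[
q_\delta=\E_n\big[\psi_\delta(r_S)\,\det\big((I-H)_{SS}\big)\,\phi(\hat\theta,\rss)\big].
\]

First we use rotations. Replacing $(X,Y)$ by $(OX,OY)$, for an orthogonal $O$, preserves the law of the data and the values of $\hat\theta$ and $\rss$. It sends $(r,H)$ to $(Or,OHO^\top)$. Take $O$ uniformly distributed and condition on the data. The density of $(Or)_S$ at $v$ is
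\[
\frac{\Gamma(n/2)}{\Gamma((n-m)/2)}\,(\pi\,\rss)^{-m/2}\big(1-\|v\|^2/\rss\big)^{(n-m-2)/2}.
\]
Given $(Or)_S=v$, the first $m$ rows of $O$ converge in law, as $v\to0$, to a uniform orthonormal frame in $r^\perp$. The principal $m\times m$ minors of $V$ in any orthonormal basis of $r^\perp$ sum to $\esp_m(V)$. So the conditional mean of the determinant tends to $\esp_m(V)/\binom{n-1}{m}$. Since $\rss$ is bounded below on the support of $\phi$, bounded convergence gives
\begin{equation}
\lim_{\delta\to0}q_\delta=\E_n\big[(2\pi\exy)^{-m/2}\Lambda_m\,\phi(\hat\theta,\rss)\big].
\label{eq:first}
\end{equation}

Next we condition on everything except $Y_S$. Let $F$ be the objective for the other $n-m$ observations, with unique minimizer $\theta^-$ and residual sum of squares $\rss^-$. By the optimality conditions, $r_S=v$ if and only if $Y_S=v+X_Sb$ for some minimizer $b$ of $F(b)-v^\top X_Sb$. In that case $\hat\theta$ is such a minimizer. These minimizers exist for small $v$ and tend to $\theta^-$ as $v\to0$.

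For each such $b$, the vector $X_Sb$ is a subgradient at $v$ of the convex function $v\mapsto\sup_b\{v^\top X_Sb-F(b)\}$. Thus almost every $v$ has at most one preimage under the Lipschitz map $Y_S\mapsto r_S$, and almost every small $v$ has exactly one. The Jacobian determinant of this map is $\det((I-H)_{SS})$. By the area formula, the conditional expectation in $q_\delta$ is bounded by $(2\pi\sigma^2)^{-m/2}\sup|\phi|$ and converges to
\[
\phi(\theta^-,\rss^-)\ f(X_S\theta^-\mid X_S),
\]
where $f(\cdot\mid X_S)$ is the conditional density of $Y_S$. The average of the last factor over $X_S$ is the density at zero of $Y_S-X_S\theta^-\sim\cN(0,\cE(\theta^-)I_m)$. Hence
\begin{equation}
\lim_{\delta\to0}q_\delta=\E_{n-m}\big[(2\pi\exy)^{-m/2}\phi(\hat\theta,\rss)\big].
\label{eq:second}
\end{equation}
Equate \eqref{eq:first} and \eqref{eq:second}, and replace $\phi$ by $(2\pi\cE)^{m/2}\phi$.
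\end{proof}

For $m=2$, formula \eqref{eq:Lambda} reads $\Lambda_2=\exy/\errhat$, where
\[
\errhat=\frac{(n-1)\,\rss}{(\tr V)^2-\tr V^2}
=\gcv\cdot\Big\{1+O\Big(\frac1{n-\tr H}\Big)\Big\}
\]
as $n-\tr H\to\infty$. We set $\errhat=\infty$ if its denominator is zero. Similarly, $\Lambda_1$ is close to $(\exy/\gcv)^{1/2}$.

\begin{corollary}
\label{cor:gcv}
Let $n\ge3$, suppose condition U holds at sample size $n-2$, and let $Q_k$ be the law of $\hat\theta$ at sample size $k$. Then
\begin{equation}
\E_n\Big[\frac{\exy}{\errhat}\ \Big|\ \hat\theta\Big]=\frac{dQ_{n-2}}{dQ_n}(\hat\theta)
\qquad\text{and}\qquad
\E_n(\Lambda_1-1)^2\le\E_n\Big[\frac{\exy}{\rss}\Big].
\label{eq:gcv}
\end{equation}
\end{corollary}

In words, GCV is optimistic at those fitted models that are more likely to arise from a smaller sample, and pessimistic at the others. For OLS, $Q_n$ is a multivariate $t$ law with density proportional to $\cE(b)^{-(n+1)/2}$. The likelihood ratio in \eqref{eq:gcv} is then proportional to $\exy$, so $\E[1/\errhat\mid\hat\theta]$ is constant. This is the cancellation behind the result of \citet{bht}, and it depends on that particular density.

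\begin{remark}
Since $\E_n\Lambda_m=1$, Markov's inequality gives a finite-sample confidence bound. Under the conditions of Theorem~\ref{thm:lr}, with probability at least $1-\alpha$,
\[
\exy\le\rss\cdot\{\alpha\,c_{n,m}\,\esp_m(V)\}^{-2/m}.
\]
The bound does not involve $\theta$, $\Sigma$ or $\sigma$. For $m=\lceil\sqrt n\rceil$ it equals $\gcv\cdot\{1+O(n^{-1/2})\}$ whenever $\tr H/n$ stays away from one, by \eqref{eq:expand} below.
\end{remark}

\section{How is the fitted model distributed?}

To make use of \eqref{eq:gcv}, we need to know the laws $Q_n$. Let $A>0$ and let $\zeta\in\R^{p+1}$ be standard normal. Gordon's auxiliary problem replaces the matrix $Z$ by the vector $\zeta$:
\begin{equation}
\theta^\circ=\argmin_b\ \tfrac12\big(A\|h(b)\|-\zeta^\top h(b)\big)_+^2+g(b),
\qquad
\rss^\circ=\big(A\|h(\theta^\circ)\|-\zeta^\top h(\theta^\circ)\big)_+^2.
\label{eq:aux}
\end{equation}
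With $A\approx\sqrt n$, this is the standard first-order approximation to \eqref{eq:fit}. We show that it is exact once the sample size is randomized.

Let $N$ take the value $k$ with probability $\pi_k$, where
\begin{equation}
\pi_0=\tfrac12\PP(\chi_1>A),\qquad
\pi_k=\tfrac12\big\{\PP(\chi_{k+1}>A)-\PP(\chi_{k-1}>A)\big\}
=\frac{e^{-A^2/2}(A^2/2)^{(k-1)/2}}{2\,\Gamma((k+1)/2)}\quad(k\ge1).
\label{eq:N}
\end{equation}
Here $\chi_k$ is the length of a standard normal vector in $\R^k$, and $\chi_0=0$. We have $\PP(N\le k)=\frac12\{\PP(\chi_k>A)+\PP(\chi_{k+1}>A)\}$, so $(N-A^2)/A$ tends in law to $\cN(0,2)$ as $A\to\infty$. With no observations, the fit is the minimizer of $g$ and $\rss=0$.

\begin{theorem}
\label{thm:law}
Suppose $g$ has a unique minimizer. Then \eqref{eq:aux} has a unique solution, and \eqref{eq:fit} has an almost surely unique solution at every sample size. For every $A>0$ and every measurable $\phi\ge0$,
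\[
\E\,\phi(\theta^\circ,\rss^\circ)=\sum_{k\ge0}\pi_k\,\E_k\,\phi(\hat\theta,\rss).
\]
\end{theorem}

The law of $N$ does not depend on the penalty, the dimension, the covariance or the signal. The theorem also determines the law of the fit at each fixed sample size. Indeed, for bounded $\phi$, removing the term $k=0$ and multiplying by $e^{A^2/2}$ leaves a power series in $A$.

The auxiliary problem is therefore more variable than the regression, because it includes the randomness of $N$. This excess is of the same order as $\var(\exy)$, and it will appear as a subtracted term in Theorem~\ref{thm:clt}.

\section{Which error does cross-validation track?}

From now on we consider sequences of problems indexed by $n$.

\subsection{Leave-one-out and the learning curve}

Corollary~\ref{cor:gcv} suggests that the error of cross-validation behaves like a score function for $n$, so that its covariance with $\exy$ should be a derivative in $n$. The next result proves this for leave-one-out CV itself.

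\begin{theorem}
\label{thm:loo}
Fix $c,C>0$. Suppose that $\sigma\ge c$, that $p\le Cn$, and that $g$ has a minimizer $b_0$ with $\cE(b_0)\le C$. Suppose also that either $p\le(1-c)n$ or $g(b)-\frac{cn}2b^\top\Sigma b$ is convex. Then $\var(\exy)$ and $\err_{n-1}-\err_n$ are $O(1/n)$, and
\[
\cov(\cv,\exy)=\var(\exy)-2\,\err_n\,(\err_{n-1}-\err_n)+o(1/n).
\]
Consequently,
\begin{equation}
\E(\cv-\exy)^2-\E(\cv-\err_n)^2=4\,\err_n\,(\err_{n-1}-\err_n)-\var(\exy)+o(1/n).
\label{eq:criterion}
\end{equation}
\end{theorem}

To first order, then, CV is closer to the average error exactly when the learning curve falls fast enough relative to $\var(\exy)$. Where more data hurt, as on the rising part of a double descent curve, \eqref{eq:criterion} favors $\exy$ for every penalty covered by the theorem.

\subsection{The fluctuations of $\exy$}

We now evaluate the two terms in \eqref{eq:criterion}. By the \emph{separable setting} we mean the following.
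\begin{itemize}
\item $\Sigma=I_p/n$, $\sigma$ is fixed, and $p/n\to\gamma\in(0,\infty)$.
\item $g(b)=\sum_l g_0(b_l)$, for a fixed convex $g_0:\R\to[0,\infty)$ whose only minimizer is $0$.
\item The entries of $\theta$ are uniformly bounded, and their empirical law converges to that of a variable $\Theta$.
\end{itemize}
Let $\eta(z;\mu)=\argmin_b\{\frac\mu2(b-z)^2+g_0(b)\}$, and let $\xi$ be standard normal and independent of $\Theta$. For $\tau,\mu>0$, put
\[
w=\frac{\eta(\Theta+\tau\xi;\mu)-\Theta}{\tau},\qquad v=\xi-w,\qquad J=\partial_z\eta(\Theta+\tau\xi;\mu)\in[0,1].
\]
The familiar fixed point equations \citep{bm,toh} are
\begin{equation}
\sigma^2/\tau^2+\gamma\,\E w^2=1,\qquad \mu+\gamma\,\E[\xi w]=1.
\label{eq:se}
\end{equation}
At a solution, define
\[
j_1=\gamma\E[Jw^2],\qquad j_2=\gamma\E[Jwv],\qquad j_3=\mu+\gamma\E[Jv^2],\qquad D=(1-j_1)j_3+j_2^2.
\]
The first equation gives $j_1<1$, so $D>0$. Finally, set
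\begin{equation}
\kappa=\frac{j_2+j_2^2-j_1j_3}{D},\qquad
\nu=\frac{\gamma\,\E\var\big((j_2+j_3)w^2-2j_2\,\xi w\mid\Theta\big)+4j_2^2\sigma^2/\tau^2}{D^2}-2\kappa^2.
\label{eq:nu}
\end{equation}

\begin{theorem}
\label{thm:clt}
In the separable setting, \eqref{eq:se} has a unique solution $(\tau,\mu)$. Let $(\tau_n,\mu_n)$ be the solution when $\gamma$ is replaced by $p/n$ and the law of $\Theta$ by the empirical law of the entries of $\theta$.
\begin{enumerate}
\item[(a)] We have $\nu\ge0$, and $\sqrt n\,(\exy-\tau_n^2)/\tau^2$ converges in law to $\cN(0,\nu)$.
\item[(b)] If $g_0$ is strongly convex or $\gamma<1$, then $n\var(\exy)\to\tau^4\nu$ and $n(\err_n-\err_{n-1})\to\tau^2\kappa$. Hence
\[
n\cov(\cv,\exy)\to\tau^4(\nu+2\kappa),\qquad
n\big\{\E(\cv-\err_n)^2-\E(\cv-\exy)^2\big\}\to\tau^4(\nu+4\kappa).
\]
\item[(c)] For the lasso, $g_0(b)=\lambda|b|$, with any $\lambda>0$ and any $\gamma$,
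\[
\frac{\sqrt n}{\tau^2}\begin{pmatrix}\gcv-\exy\\ \exy-\tau_n^2\end{pmatrix}
\ \xrightarrow{d}\
\cN\left(0,\begin{pmatrix}4/\mu-2&2\kappa\\2\kappa&\nu\end{pmatrix}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Both signs of the covariance occur for ridge regression, $g_0(b)=\lambda b^2/2$. Let $q=\mu/(\mu+\lambda)$ and $a=\gamma q^2<1$. With no signal, substitution in \eqref{eq:nu} gives $\nu+2\kappa=2a(1+a)(1-q)^2/(1-a)^3>0$. With a signal and the penalty $\lambda=\sigma^2/\E\Theta^2$, it gives $j_2=0$ and $\nu+2\kappa=-2a(1-q)^2/(1-a)^2<0$.
\end{remark}

\subsection{The sparse lasso}

Let $\rho=1-\sigma^2/\tau^2$ be the share of the prediction error that is due to estimation. For OLS, $\rho=\gamma$, and the limiting MSE of GCV for $\exy$ is $1+\rho$ times its MSE for $\err_n$. The sparse lasso behaves in the opposite way.

\begin{corollary}
\label{cor:sparse}
Fix $\rho\in(0,1)$ and $\delta>0$. There are $\gamma$, $\sigma$ and a two-point law for $\Theta$ with the following property. For the lasso with a penalty $\lambda$ that minimizes the limiting error $\tau^2$, we have $1-\sigma^2/\tau^2=\rho$, and in the limit law of Theorem~\ref{thm:clt}(c),
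\[
\left|\operatorname{cor}(\gcv,\exy)-\sqrt{\frac{\rho}{2-\rho}}\right|<\delta,
\qquad
\left|\frac{\var(\gcv-\exy)}{\var(\gcv)}-(1-\rho^2)\right|<\delta.
\]
There is also a separable setting with an elastic net penalty in which $n\{\E(\cv-\err_n)^2-\E(\cv-\exy)^2\}$ has a positive limit.
\end{corollary}

Thus the reversal is not confined to badly tuned methods. As $\rho\to1$, GCV becomes arbitrarily more accurate for $\exy$ than for any nonrandom target.

\section{Discussion}

In the settings studied here, whether cross-validation estimates $\err$ or $\exy$ is decided by comparing the variance of $\exy$ with the slope of the learning curve. Least squares lies on one side of this comparison, and the tuned lasso with a sufficiently sparse, strong signal lies on the other. Theorem~\ref{thm:law} does not mention cross-validation, and it gives access to the distribution of any feature of a penalized fit.

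The results have limits. Both exact identities use Gaussian features and squared-error loss, and we expect the variance $\nu$ to change with the fourth moments of the data. We have treated GCV and leave-one-out, but not $K$-fold CV with $K$ fixed, whose bias is typically of constant order in this regime. For the pure lasso with $\gamma\ge1$, our statements concern GCV; the leave-one-out result there needs a ridge term.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:gcv}}

The first claim is Theorem~\ref{thm:lr} with $m=2$. For the second, $c_{n,1}=\E[\chi_{n-1}]/(n-1)\le(n-1)^{-1/2}$, so
\[
\Lambda_1^2\le\frac{\exy}{\rss}\cdot\frac{(\tr V)^2}{n-1}
=\Lambda_2+\frac{\exy}{\rss}\cdot\frac{\tr V^2}{n-1}\le\Lambda_2+\frac{\exy}{\rss}.
\]
Now use $\E_n\Lambda_1=\E_n\Lambda_2=1$. \qed

\subsection{Proof of Theorem~\ref{thm:law}}

We use two facts about a closed convex cone $K\subset\R^d$ that is not a linear subspace; see \citet[Section 6.5]{sw}, \citet{mt} and \citet[Section 5]{almt}. There are numbers $v_0,\dots,v_d\ge0$ with sum one, the intrinsic volumes of $K$, such that the following hold, with $v_j=0$ for $j>d$.
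\begin{itemize}
\item (Steiner) The length of the projection onto $K$ of a standard normal vector $G$ is distributed as the mixture of the $\chi_j$ with weights $v_j$.
\item (Crofton) For $k\ge0$ and a $k\times d$ standard normal matrix $M_k$,
\[
\PP(K\cap\ker M_k\ne\{0\})=2(v_{k+1}+v_{k+3}+\cdots).
\]
\end{itemize}
By \eqref{eq:N}, $\PP(\chi_j>A)=2(\pi_{j-1}+\pi_{j-3}+\cdots)$, where the sum runs over nonnegative indices. Combining these facts gives
\begin{equation}
\sum_k\pi_k\,\PP(K\cap\ker M_k\ne\{0\})=\PP\big(G^\top u>A\|u\|\text{ for some }u\in K\big).
\label{eq:cone}
\end{equation}

\paragraph{Step 1: optimal values.}
A closed convex function with a unique minimizer has compact sublevel sets. This step uses only that compactness. Let $\Phi_k$ be the optimal value of \eqref{eq:fit} at sample size $k$, and let $\Phi^\circ$ be that of \eqref{eq:aux}. We show that $\Phi_N$ and $\Phi^\circ$ have the same law, where $N$ is independent of the data. Both are at least $\min g$, so fix $x\ge\min g$. For an integer $L$, let $K$ be the cone generated by the compact convex set
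\[
\big\{(h(b),z)\in\R^{p+1}\times\R^L:\ \tfrac L2\|z\|^2+g(b)\le x\big\}.
\]
One coordinate equals $\sigma$ on this set, so $K$ is closed and is not a subspace.

Write $M_k=[Z,Z']$. The event on the left of \eqref{eq:cone} says that $Zh(b)+Z'z=0$ for some point of the set. For $L\ge k$, minimizing $\|z\|$ shows that this is equivalent to
\[
\min_b\ \tfrac12\,(Zh(b))^\top(Z'Z'^\top/L)^{-1}Zh(b)+g(b)\le x.
\]
As $L\to\infty$, $Z'Z'^\top/L\to I_k$, so this minimum tends to $\Phi_k$ in probability. Hence the left side of \eqref{eq:cone} tends to $\PP(\Phi_N\le x)$ for all but countably many $x$.

Write $G=(\zeta,\zeta')$ and $s=\sqrt L\|z\|$. Let $B$ be the compact set of pairs $(b,s)$ with $s\ge0$ and $s^2/2+g(b)\le x$. After aligning $z$ with $\zeta'$, the event on the right of \eqref{eq:cone} becomes
\[
\max_{(b,s)\in B}\Big\{\zeta^\top h(b)+s\|\zeta'\|/\sqrt L-A\sqrt{\|h(b)\|^2+s^2/L}\Big\}>0.
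\]
This maximum tends in probability to $\max_B\{\zeta^\top h(b)+s-A\|h(b)\|\}$. The limit is positive if $\Phi^\circ<x$ and negative if $\Phi^\circ>x$. So the right side of \eqref{eq:cone} tends to $\PP(\Phi^\circ\le x)$ for all but countably many $x$, and the two laws agree.

\paragraph{Step 2: uniqueness in the auxiliary problem.}
The function $f(b)=A\|h(b)\|-\zeta^\top h(b)$ is strictly convex, because $\sigma>0$. Suppose \eqref{eq:aux} had two minimizers. Then $f_+^2$ would be affine on the segment joining them, which forces $f<0$ in the interior of the segment. Every interior point would be a local, and hence global, minimizer of $g$. This is a contradiction.

\paragraph{Step 3: minimizers.}
Let $\varphi\ge0$ be a finite convex function on $\R^p$, and apply Step 1 to $g+\varepsilon\varphi$ for $\varepsilon\ge0$. By compactness of sublevel sets, the right derivative of an optimal value at $\varepsilon=0$ is the minimum of $\varphi$ over the set of minimizers at $\varepsilon=0$. The difference quotients lie between zero and that minimum.

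Let $\psi\ge0$ be continuous with compact support on $\R$. Apply $x\mapsto-\int_x^\infty\psi$ to the two optimal values and take expectations. The resulting difference quotients vanish unless the unperturbed value is below a constant, in which case the minimizers lie in a fixed compact set. So we may differentiate under the expectation. With $S_k$ denoting the solution set of \eqref{eq:fit},
\begin{equation}
\E\big[\psi(\Phi^\circ)\,\varphi(\theta^\circ)\big]=\E\Big[\psi(\Phi_N)\min_{S_N}\varphi\Big].
\label{eq:danskin}
\end{equation}

The left side is additive in $\varphi$. Taking $\varphi(b)=e^{b_l}$, $e^{-b_l}$ and their sum, we find that almost surely
\[
\min_{S_N}(e^{b_l}+e^{-b_l})=\min_{S_N}e^{b_l}+\min_{S_N}e^{-b_l}.
\]
Thus each coordinate $b_l$ is constant on $S_N$. Since every $\pi_k$ is positive, every $S_k$ is almost surely a single point.

Every smooth function with compact support is a difference of nonnegative convex functions. Therefore \eqref{eq:danskin} shows that the minimizer and the optimal value have the same joint law in the two problems. In both, the residual sum of squares is twice the difference between the optimal value and the penalty at the minimizer. \qed

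\subsection{Proof of Theorem~\ref{thm:loo}}

Write $h=h(\hat\theta)$ and $R=\|h\|^2=\exy$. Let $h^-$ and $R^-$ be the same quantities without observation $1$. Let $z_1$ be the first row of $Z$, so that the held-out residual is $\tilde r=z_1^\top h^-$. We write $O_*(a_n)$ for a variable whose $L^q$ norm is $O(a_n)$ for every fixed $q$.

\paragraph{Step 1: moment bounds.}
We have $\|Z\|_{\rm op}=O_*(\sqrt n)$. As functions of $h(b)$, the full and leave-one-out objectives are strongly convex with modulus $n/L$, where $L=O_*(1)$. For a strongly convex penalty this holds by assumption. When $p\le(1-c)n$, it follows because the least singular value $s$ of an $(n-1)\times p$ standard normal matrix satisfies $\PP\{1/s\ge et\sqrt n/(n-p)\}\le t^{-(n-1-p)}$ for $t\ge1$ and $n-p\ge5$ \citep[Proposition 10.4]{hmt}.

Comparing the objective at $\hat\theta$ and $b_0$ gives $\|h\|=O_*(1)$, and likewise $\|h^-\|=O_*(1)$. Strong convexity also gives
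\[
\|h-h^-\|\le\frac Ln|\tilde r|\,\|z_1\|=O_*(n^{-1/2}),
\qquad
\|dh\|\le\frac{2L}n\|Z\|_{\rm op}\|h\|\,\|dZ\|_F.
\]
So the gradients of $R$ and $\rss/n$ with respect to $Z$ have Frobenius norm $O_*(n^{-1/2})$. By the $L^q$ Gaussian Poincar\'e inequality, both variables are within $O_*(n^{-1/2})$ of their means. By exchangeability of the rows,
\begin{equation}
\E\|\nabla_{z_1}R\|^2=O(n^{-2}).
\label{eq:row}
\end{equation}

We also have $n/\rss=O_*(1)$. If $p\le(1-c)n$, this is because $\rss$ is at least the OLS residual sum of squares. Otherwise, $X^\top r\in\partial g(\hat\theta)$ and $0\in\partial g(b_0)$ give $cn\|h-h(b_0)\|\le\|Z\|_{\rm op}\|r\|$. Hence $\|Zh(b_0)\|\le\|r\|\{1+\|Z\|_{\rm op}^2/(cn)\}$, and the left side is distributed as $\|h(b_0)\|\chi_n$.

Corollary~\ref{cor:gcv} now gives
\begin{equation}
\E(\Lambda_1-1)^2=O(1/n).
\label{eq:L2}
\end{equation}
It follows that $\tr(I-H)/n=\bar\mu+o_p(1)$, where $\bar\mu=\{\E\,\rss/(n\,\err_n)\}^{1/2}$ is bounded above and below. By the rotation invariance used for Theorem~\ref{thm:lr}, $H_{11}-\tr H/n$ has the law of $o^\top Ho-\tr H/n$, where $o$ is an independent uniform unit vector. Therefore
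\begin{equation}
\E|1-H_{11}-\bar\mu|\to0.
\label{eq:lev}
\end{equation}

\paragraph{Step 2: moving one response.}
Hold everything except $y_1$ fixed. At the value $y_1^0=x_1^\top\hat\theta^{(-1)}$ we have $r_1=0$ and $R=R^-$. Both $y_1$ and $y_1^0$ are within $O_p(1)$ of $x_1^\top\theta$, and the conditional density of $y_1$ is bounded below on any interval of fixed length centered there. So for any function $U\ge0$ of the data, the integral of $U$ in the first response, between $y_1^0$ and $y_1$, is $O_p(\E U)$.

Apply this with $U=|1-H_{11}-\bar\mu|$ and with $U=|\partial R/\partial y_1|$. By \eqref{eq:lev} and \eqref{eq:row},
\[
r_1=\bar\mu\,\tilde r+o_p(1),\qquad R-R^-=O_p(1/n).
\]
Since also $R-R^-=O_*(n^{-1/2})$, we get $\|R-R^-\|_{L^2}=o(n^{-1/2})$. Moreover,
\begin{equation}
\xi-\xi'=o_p(1),\qquad\text{where }\ \xi=\tilde r/\|h^-\|,\quad \xi'=\sqrt n\,r_1/\|r\|.
\label{eq:xi}
\end{equation}

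\paragraph{Step 3: integration by parts.}
Condition on the other rows and on the component of $z_1$ orthogonal to $h^-$. Then $\xi$ is standard normal, and $F=R-R^-$ is a locally Lipschitz function of $\xi$ that vanishes at $\xi=0$. Its derivative $F'=(\nabla_{z_1}R)^\top h^-/\|h^-\|$ has $L^2$ norm $O(1/n)$ by \eqref{eq:row}. Let
\[
M(x)=\operatorname{sign}(x)\,e^{x^2/2}\int_{|x|}^\infty e^{-y^2/2}\,dy.
\]
This function is bounded, and $\E[\xi M(\xi)]=1/2$. Because $F(0)=0$, Fubini's theorem gives
\[
\err_n-\err_{n-1}=\E F=\E[M(\xi)F']=O(1/n).
\]
By exchangeability, Gaussian integration by parts and Step 2,
\begin{align*}
\cov(\cv,R)=\cov(\tilde r^2,R)&=\cov(R^-,R)+\E[R^-(\xi^2-1)F]\\
&=\cov(R^-,R)+\E[R^-\xi F']\\
&=\var(R)+\err_n\,\E[\xi F']+o(1/n).
\end{align*}

It remains to show that $\E[k(\xi)F']=o(1/n)$, where $k(x)=x-2M(x)$. The function $k$ has linear growth and is continuous except at zero. By \eqref{eq:xi} and the moment bounds, $k(\xi)h^-/\|h^-\|-k(\xi')h/\|h\|$ tends to zero in $L^2$. With \eqref{eq:row}, this gives
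\[
\E[k(\xi)F']=\E[k(\xi')\,a_1]+o(1/n),\qquad a=(\nabla_ZR)\,h/\|h\|\in\R^n.
\]
The rotation $Z\mapsto OZ$ sends $(r,a)$ to $(Or,Oa)$. Averaging over $O$ yields
\[
\E[k(\xi')\,a_1]=\E[k(\sqrt n\,o_1)\,o_1]\cdot\E\big[r^\top a/\|r\|\big].
\]
The second factor is $O(n^{-1/2})$. The first is $o(n^{-1/2})$, because $\sqrt n\,o_1$ tends to a standard normal with bounded moments and $\E[\xi k(\xi)]=0$. This proves the covariance formula.

Finally, the left side of \eqref{eq:criterion} equals $\var(R)-2\cov(\cv,R)$. \qed

\subsection{A local expansion in the sample size}

In this subsection, the $n$th problem is fit at a sample size $k=n+O(\sqrt n)$. The quantities $\gcv$, $V$ and $\Lambda_m$ are computed at sample size $k$. Put
\[
T=\tr V,\qquad \Delta=\frac{\sqrt n}{2}\log\frac{\gcv}{\exy},\qquad U=\frac{k\tr V^2}{T^2}-\frac12.
\]

\begin{lemma}
\label{lem:lan}
Suppose each penalty has a unique minimizer. Suppose also that for some $\mu>0$, $\rss/(n\exy)\to\mu^2$ in probability along every sequence $k=n+O(\sqrt n)$. Then along every such sequence, $\Delta=O_p(1)$ and $T/n\to\mu$ in probability. If $m\ge1$ and $m/\sqrt n\to t\in[0,\infty)$, then $\Lambda_m$ is uniformly integrable and
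\[
\log\Lambda_m=-t\Delta-t^2U/2+o_p(1).
\]
In particular, if $m=o(\sqrt n)$, the total variation distance between $Q_k$ and $Q_{k-m}$ tends to zero.
\end{lemma}

\begin{proof}
Let $\Xi=T\{\exy/(k\,\rss)\}^{1/2}$. By Stirling's formula, $c_{k,m}k^{m/2}/m!\to e^{t^2/4}$. When $T>0$, the ratio $m!\,\esp_m(V)/T^m$ is the probability that $m$ independent indices, drawn with probabilities proportional to the eigenvalues of $V$, are distinct. It is at most one, so $\Lambda_m\le C\,\Xi^m$ always.

The number of coinciding pairs has mean $\binom m2\tr V^2/T^2$, and each sampling probability is at most $1/T$. The Poisson approximation of \citet[Theorem 1]{agg} shows that the probability of no coincidence is $\exp\{-\binom m2\tr V^2/T^2\}+O(m^3/T^2)$. So, uniformly when $T/k$ is bounded below,
\begin{equation}
\Lambda_m=\Xi^m\exp\{-t^2U/2+o(1)\},\qquad \sqrt n\log\Xi=-\Delta+o(1),\qquad U=O(1).
\label{eq:expand}
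\end{equation}

Let $\mathcal G=\{T\ge\mu k/4\}$ and $\mathcal B=\{\rss/(k\exy)<\mu^2/4\}$, and take $t>0$. By Theorem~\ref{thm:lr}, $\E_k[\Lambda_m1_{\mathcal B}]$ is the probability of the same inequality at sample size $k-m$, which tends to zero. Outside $\mathcal G\cup\mathcal B$ we have $\Xi\le1/2$. Hence $\E_k[\Lambda_m1_{\mathcal G}]\to1$.

Since $t>0$ is arbitrary, \eqref{eq:expand} shows that $\Upsilon=\Xi^{\sqrt n}1_{\mathcal G}$ has bounded moments of every order. Every subsequential limit $(\Upsilon_\infty,U_\infty)$ of $(\Upsilon,U1_{\mathcal G})$ therefore satisfies
\[
\E\big[\Upsilon_\infty^t\,e^{-t^2U_\infty/2}\big]=1\qquad\text{for all }t>0.
\]
Letting $t\downarrow0$ gives $\PP(\Upsilon_\infty>0)=1$. Thus $\PP(\mathcal G)\to1$ and $\Delta=O_p(1)$. It follows that $\Xi\to1$, and so $T/n\to\mu$.

The expansion now follows from \eqref{eq:expand}, for every $t\ge0$. The variables $\Lambda_m\ge0$ have mean one, as do all their subsequential limits, so they are uniformly integrable. For $t=0$ this gives $\E_k|\Lambda_m-1|\to0$, which bounds the total variation distance by Theorem~\ref{thm:lr}.
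\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\paragraph{Step 1: the fixed point.}
The map $z\mapsto\eta(z;\mu)$ is nondecreasing and $1$-Lipschitz, and $\eta(z;\mu)$ lies between $0$ and $z$. The optimality condition for $\eta$ gives
\[
\eta(z;\mu')=\eta\big(z+(\mu'/\mu-1)\{z-\eta(z;\mu')\};\ \mu\big).
\]
Hence $u=\tau w$ is Lipschitz in $(\log\tau,\log\mu)$ on compact sets, with constant $C(1+|\xi|)$. At any given $(\tau,\mu)$ it is almost surely differentiable, with gradient $\tau J\cdot(\xi,v)$. Write \eqref{eq:se} as $\Psi=0$, where
\[
\Psi=\big(\tau^2-\sigma^2-\gamma\E u^2,\ \ (\mu-1)\tau^2+\gamma\E[\tau\xi u]\big).
\]
Given $\Theta$, the derivatives of these expectations are integrals of $\partial_z\eta(z;\mu)$ against continuous functions with Gaussian decay. They are jointly continuous in $(\Theta,\tau,\mu)$, because $\partial_z\eta(\cdot\,;\mu)$ is bounded and weak-$*$ continuous in $\mu$. So $\Psi$ is $C^1$. At a zero, its Jacobian in $(\log\tau,\log\mu)$ is
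\begin{equation}
\tau^2\begin{pmatrix}2(1-j_1-j_2)&-2j_2\\ j_1+2j_2+j_3-1&j_2+j_3\end{pmatrix},
\label{eq:jac}
\end{equation}
whose determinant is $2\tau^4D>0$.

We next bound all solutions, for $\gamma$ in a bounded subset of $[0,\infty)$. Clearly $\tau\ge\sigma$, and $\mu\le1$ because $\E[\xi w]=\E J\ge0$. With $z=\Theta+\tau\xi$, adding the two components of $\Psi$ gives
\begin{equation}
\mu\tau^2+\gamma\E[\eta\,(z-\eta)]=\sigma^2+\gamma\E[\Theta(z-\eta)]\le C\tau.
\label{eq:apriori}
\end{equation}
Outside $(-\delta,\delta)$, the subgradients of $g_0$ have absolute value at least some $c_\delta>0$. Therefore $\eta\,(z-\eta)\ge c_\delta(|\eta|-\delta)/\mu$. By Cauchy--Schwarz and the bound $|\eta|/\tau\le C+|\xi|$,
\[
1-\mu=\gamma\E[\xi\eta]/\tau\le C\big(\gamma\E|\eta|/\tau\big)^{1/2}\le C'(\delta+\mu/c_\delta)^{1/2}.
\]
Taking $\delta$ small bounds $\mu$ below, and then \eqref{eq:apriori} bounds $\tau$ above.

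The set of $\gamma\ge0$ admitting a solution is thus closed. It is open by \eqref{eq:jac} and the implicit function theorem, and it contains $0$. So a solution exists for every $\gamma$. Fix one, $(\tau,\mu)$. The finite-$n$ version of $\Psi$ converges to $\Psi$ locally in $C^1$, so it has a zero $(\tau_n,\mu_n)\to(\tau,\mu)$. Uniqueness is shown in Step 2.

\paragraph{Step 2: the auxiliary problem.}
Fix $t\in\R$ and take $A^2=n(1+\alpha)$, with $\alpha=t/\sqrt n$. For $(s,d)$ near $(\tau,\mu)$, put $u_l=\eta(\theta_l+s\zeta_l;d)-\theta_l$ and
\[
\Psi_n(s,d)=\Big((1+\alpha)s^2-\sigma^2-\frac1n\sum_{l\le p}u_l^2,\quad
(d-1-\alpha)s^2+\frac sn\sum_{l\le p}\zeta_lu_l+\frac{\sigma s\,\zeta_{p+1}}{\sqrt n}\Big).
\]
Suppose $\Psi_n(s,d)=0$. Then $b=\theta+(u_l)_l$ satisfies $\cE(b)=(1+\alpha)s^2$ and $A\|h(b)\|-\zeta^\top h(b)=\sqrt n\,ds$. The gradient of the first term in \eqref{eq:aux} at $b$ has entries $d(u_l-s\zeta_l)\in-\partial g_0(b_l)$. Hence $b=\theta^\circ$, and
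\begin{equation}
\cE(\theta^\circ)=(1+\alpha)s^2,\qquad \rss^\circ=nd^2s^2.
\label{eq:auxsol}
\end{equation}

The summands of $\Psi_n$ are independent. They are bounded by $C(1+\zeta_l^2)$ and Lipschitz in $(s,d)$ with that constant. So the increments of $\sqrt n(\Psi_n-\E\Psi_n)$ have fourth moments at most $C$ times the fourth power of the distance. By Kolmogorov's criterion in two dimensions, this process is stochastically equicontinuous, and its supremum is bounded in $L^4$.

Since \eqref{eq:jac} is invertible, Brouwer's theorem now gives a zero of $\Psi_n$ in any fixed small neighborhood of $(\tau,\mu)$, with probability $1-O(1/n)$. By \eqref{eq:auxsol}, for each $\delta>0$,
\begin{equation}
\PP\big(|\cE(\theta^\circ)-\tau^2|+|\rss^\circ/n-\mu^2\tau^2|>\delta\big)=O(1/n).
\label{eq:auxconc}
\end{equation}
This holds for every solution $(\tau,\mu)$, so the solution is unique. Any $\gamma>0$ and any bounded $\Theta$ arise from some sequence of problems, so $(\tau_n,\mu_n)$ is unique too.

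At $(\tau_n,\mu_n)$, write $w_l=u_l/\tau_n$. Then $\Psi_n/\tau_n^2=(\alpha-S_1,\ S_2-\alpha)$, where
\[
S_1=\frac1n\sum_l(w_l^2-\E w_l^2),\qquad
S_2=\frac1n\sum_l(\zeta_lw_l-\E\zeta_lw_l)+\frac{\sigma\zeta_{p+1}}{\tau_n\sqrt n}.
\]
Linearizing with \eqref{eq:jac} and stochastic equicontinuity gives
\[
2\log(s/\tau_n)=\{(j_2+j_3)(S_1-\alpha)+2j_2(\alpha-S_2)\}/D+o_p(n^{-1/2}).
\]
Note that $1+(j_2-j_3)/D=\kappa$. So \eqref{eq:auxsol} and Lyapunov's theorem yield
\begin{equation}
\sqrt n\Big(\frac{\cE(\theta^\circ)}{\tau_n^2}-1\Big)
=\kappa t+\sqrt n\,\frac{(j_2+j_3)S_1-2j_2S_2}{D}+o_p(1)
\ \xrightarrow{d}\ \cN(\kappa t,\ \nu+2\kappa^2).
\label{eq:auxclt}
\end{equation}

\paragraph{Step 3: proof of (a).}
For $A^2=n$ and $k=n+O(\sqrt n)$, Stirling's formula gives $1/\pi_k=O(\sqrt n)$. By Theorem~\ref{thm:law} and \eqref{eq:auxconc}, $\exy\to\tau^2$ and $\rss/n\to\mu^2\tau^2$ in probability at these sample sizes. Thus Lemma~\ref{lem:lan} applies.

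Let $W=\sqrt n(\exy/\tau_n^2-1)$. Fix $\omega\in\R$ and define $f_n(t)=\E_k\,e^{i\omega W}$, with $k=\lfloor n+t\sqrt n\rfloor\vee0$. By Lemma~\ref{lem:lan}, $f_n(t_n)-f_n(t_n')\to0$ whenever $t_n$ is bounded and $t_n-t_n'\to0$. So every subsequence of $f_n$ has a further subsequence converging locally uniformly to a continuous $f$ with $|f|\le1$.

For $A^2=n+t\sqrt n$, the variable $(N-n)/\sqrt n$ tends in law to $\cN(t,2)$. Theorem~\ref{thm:law} and \eqref{eq:auxclt} therefore give
\[
\E f(t+\sqrt2\,\xi)=\exp\{i\omega\kappa t-\omega^2(\nu+2\kappa^2)/2\}\qquad\text{for all }t\in\R.
\]
One bounded continuous solution is
\begin{equation}
f(t)=\exp\{i\omega\kappa t-\omega^2\nu/2\}.
\label{eq:f}
\end{equation}
It is the only one, by completeness of the normal location family. Hence $f_n\to f$ along the whole sequence. The bound $|f|\le1$ gives $\nu\ge0$, and $t=0$ gives (a).

\paragraph{Step 4: proof of (c).}
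At sample size $n$, pass to a subsequence along which $(W,\Delta,U)$ converges in law, and use the same letters for the limit. The limit $U$ is bounded. Theorem~\ref{thm:lr} with $m=\lceil t\sqrt n\rceil$, Lemma~\ref{lem:lan} and \eqref{eq:f} give
\begin{equation}
\E\exp\{i\omega W-t\Delta-t^2U/2\}=\exp\{-i\omega\kappa t-\omega^2\nu/2\},\qquad t\ge0,\ \omega\in\R.
\label{eq:joint}
\end{equation}
For the lasso, $H$ is almost surely an orthogonal projection \citep{tt}. Thus $\tr V^2=T+O(1)$, and the limit is $U=1/\mu-1/2$. Both sides of \eqref{eq:joint} are analytic in $t$ on $\operatorname{Re}t>0$ and continuous up to the imaginary axis. So $(\Delta,W)$ is centered normal, with variances $1/\mu-1/2$ and $\nu$, and covariance $\kappa$. Finally, $\sqrt n(\gcv-\exy)/\tau^2=2\Delta+o_p(1)$.

\paragraph{Step 5: proof of (b).}
The hypotheses of Theorem~\ref{thm:loo} hold with $b_0=0$. By Step 1 of its proof, $\sqrt n(\exy-\err_n)$ has bounded moments of all orders. Since $W$ is tight, $\sqrt n(\err_n-\tau_n^2)$ is bounded, and $W$ also has bounded moments. Part (a) then gives $n\var(\exy)\to\tau^4\nu$.

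Theorem~\ref{thm:lr} with $m=1$ gives
\[
n(\err_n-\err_{n-1})=\tau_n^2\,\E_n\big[\sqrt n(1-\Lambda_1)\,W\big].
\]
Since $c_{n,1}=n^{-1/2}\{1+O(1/n)\}$, we have $\sqrt n(1-\Lambda_1)=\Delta+o_p(1)$. This variable is bounded in $L^2$ by \eqref{eq:L2}. So along a subsequence as in Step 4, the limit $\Delta$ is square integrable and the expectation converges to $\E[\Delta W]$.

Equation \eqref{eq:joint} holds for every $g_0$, and it shows that $e^{-\Delta}$ has all positive moments. We may therefore differentiate it at $t=0+$ and then at $\omega=0$, which gives $\E[\Delta W]=\kappa$. The two remaining limits follow from Theorem~\ref{thm:loo}. \qed

\subsection{Proof of Corollary~\ref{cor:sparse}}

Let $\Theta=B$ with probability $\varepsilon$, and $\Theta=0$ otherwise. Let $\eta_a$ denote soft thresholding at level $a$, and set $\mathcal R(a,B)=\E\{\eta_a(\Theta+\xi)-\Theta\}^2$. As $B\to\infty$, this converges locally uniformly in $a$ to
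\[
\mathcal R(a,\infty)=\varepsilon(1+a^2)+2(1-\varepsilon)\E(\xi-a)_+^2.
\]
The limit is strictly convex on $[0,\infty)$, with a positive minimizer determined by
\begin{equation}
\varepsilon a=2(1-\varepsilon)\E(\xi-a)_+.
\label{eq:thr}
\end{equation}
We have $\mathcal R(0,B)=1$ and $\mathcal R(a,B)\ge\varepsilon\,\PP(|\xi|\le1)\{\min(a,B)-1\}_+^2$. So for large $B$, a minimizer $a$ of $\mathcal R(\cdot,B)$ exists, and it converges to the solution of \eqref{eq:thr}. With this $a$, put
\[
\gamma=\rho/\mathcal R(a,B),\qquad \sigma^2=1-\rho,\qquad \mu=1-\gamma\,\PP(|\Theta+\xi|>a),\qquad\lambda=\mu a.
\]
If $\mu>0$, which we verify below, then $(\tau,\mu)=(1,\mu)$ solves \eqref{eq:se}.

This $\lambda$ is optimal. Indeed, the solution for any other penalty satisfies $1=\sigma^2/\tau'^2+\gamma\mathcal R(a',B/\tau')$ for some $a'$. The function $\mathcal R$ is nondecreasing in $B$, since its derivative is $2\varepsilon B\,\PP(|B+\xi|\le a)$. So $\tau'<1$ would make the right side exceed $\sigma^2+\gamma\mathcal R(a,B)=1$.

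On the event $J=1$ we have $v=a\operatorname{sign}(\Theta+\xi)$. Thus $j_2=-\frac12\gamma a\,\partial_a\mathcal R=0$, and \eqref{eq:nu} reduces to
\begin{equation}
\kappa=-\frac{j_1}{1-j_1},\qquad \nu=\frac{\gamma\,\E\var(w^2\mid\Theta)-2j_1^2}{(1-j_1)^2}.
\label{eq:tuned}
\end{equation}
As $B\to\infty$,
\begin{gather*}
j_1\to\rho,\qquad \E J\to\varepsilon+2(1-\varepsilon)\PP(\xi>a),\\
\E\var(w^2\mid\Theta)\to\varepsilon(2+4a^2)+(1-\varepsilon)\var\{(|\xi|-a)_+^2\}.
\end{gather*}
The numbers in Section~\ref{sec:illustration} come from these limits with $a=2$ and $\rho=3/4$.

Now let $\varepsilon\to0$. Then $a\to\infty$, and $\E(\xi-a)_+^k\sim k!\,a^{-k}\PP(\xi>a)$ for each $k$. By \eqref{eq:thr}, $2\PP(\xi>a)\sim\varepsilon a^2$ and $\mathcal R(a,\infty)\sim\varepsilon a^2$. Hence $\mu\to1-\rho>0$ and $\gamma\,\E\var(w^2\mid\Theta)\to4\rho$.

Multiply the variances and covariances in Theorem~\ref{thm:clt}(c) by $(1-\rho)^2$. By \eqref{eq:tuned}, they converge as follows:
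\begin{align*}
\var(\exy)&\to2\rho(2-\rho),& \cov(\gcv,\exy)&\to2\rho,\\
\var(\gcv-\exy)&\to2(1-\rho^2),& \var(\gcv)&\to2.
\end{align*}
Choosing $\varepsilon$ small and then $B$ large proves the claims about the lasso. It also makes $\nu+4\kappa$ positive, since its limit is $2\rho^2/(1-\rho)^2$.

For the last claim, keep $\gamma$, $\Theta$ and $a$, and replace $\eta_a$ by $q\eta_a$, with $q<1$ close to one. Define $\sigma^2$ and $\mu$ by \eqref{eq:se} with $\tau=1$. By continuity in $q$, the numbers $\sigma^2$, $\mu$ and $\nu+4\kappa$ stay positive. The map $q\eta_a$ is $\eta(\cdot\,;\mu)$ for the strongly convex penalty $g_0(b)=\mu a|b|+\mu(1/q-1)b^2/2$. Theorem~\ref{thm:clt}(b) completes the proof. \qed

\end{document}
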